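# Complexity of Finding Stationary Points of Regularized Cubic Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many gradient evaluations are needed to find an $\varepsilon$-stationary point of a possibly nonconvex cubic polynomial regularized by the fourth power of the Euclidean norm. This is the subproblem of third-order tensor methods. We take the regularization parameter equal to one and bound the operator norms of all coefficients by one. For every $\eta>0$ and all sufficiently small $\varepsilon$, we prove that any randomized first-order method needs $\varepsilon^{-5/3+\eta}$ evaluations. The dimension is polynomial in $1/\varepsilon$, with degree depending on $\eta$. Up to $\eta$, this matches the known rate for general functions with Lipschitz first and third derivatives. Hence the polynomial structure of the subproblem does not improve the dimension-free complexity exponent.

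## 1 Introduction

We consider the regularized cubic problem

$$\min_{x\in\mathbb R^d}\Big[f(x):=\tfrac16T[x]^3+\tfrac12\langle Ax,x\rangle-\langle b,x\rangle+\tfrac s4\|x\|^4\Big],\tag{1}$$

where $T$ is a symmetric trilinear form, $A$ is a symmetric matrix, $s>0$, and the norm is Euclidean. We do not assume convexity. The goal is an $\varepsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\varepsilon$.

Let $\mathcal C$ be the class of functions (1) with $s=1$ and $\|T\|,\|A\|,\|b\|\le1$. This only fixes the scale. If $\|T\|\le sR$, $\|A\|\le sR^2$ and $\|b\|\le sR^3$, then $f(Rx)/(sR^4)$ lies in $\mathcal C$, and $\varepsilon$ is replaced by $\varepsilon/(sR^3)$.

High-order methods replace an objective by a regularized Taylor polynomial, in the hope that the polynomial is easier to minimize. For convex quadratic models, Doikov [9] asked whether the general first-order lower bound is attained by a quadratic, and Berg Thomsen and Doikov [2] showed that it is.

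Problem (1) is the model of the next order [3, 13]. A method designed for arbitrary functions with Lipschitz first and third derivatives solves it with $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ gradients [5]. One might expect to do much better on $\mathcal C$. The objective is a polynomial, its highest-degree term is known, and all its stationary points lie in the ball of radius two. We show that the exponent cannot be improved.

**Contributions.**

(i) Our main result is the following lower bound. A first-order method may query $\{f(x),\nabla f(x)\}$ at arbitrary points, using all previous answers, and may output any point.

**Theorem 1.** *For every $\eta>0$ there are $C,\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there is a dimension $d\le\varepsilon^{-C}$ such that, for any randomized first-order method making at most $\varepsilon^{-5/3+\eta}$ queries, some $f\in\mathcal C$ on $\mathbb R^d$ satisfies*

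$$\mathbb P\big(\|\nabla f(x_{\rm out})\|>\varepsilon\big)\ge\tfrac12 .$$

Together with Proposition 2, this shows that the optimal dimension-free rate for the gradient norm after $K$ queries is $K^{-3/5+o(1)}$. Since $\nabla f(x)-\|x\|^2x$ is a quadratic map, the products $Av$ and $T[u,v,\cdot]$ cost a constant number of gradients. So the bound also covers Hessian-free Newton methods and methods based on tensor–vector–vector products.

(ii) We prove an embedding theorem (Section 3). A large class of polynomials of any fixed degree can be simulated near the origin, to any fixed order, by functions of the form (1). The constants do not depend on the dimension.

(iii) We construct a hard polynomial whose stationary points have small norm (Section 4). The usual chain construction switches on about $\varepsilon^{-4/3}$ coordinates of size $\varepsilon^{1/3}$, so it leaves every fixed ball. Our chain erases its completed parts.

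**Related work.** Rates for convex regularized quadratics were established in [2, 9], with [2] building on Nemirovski's resisting oracle [12]. Krylov methods for nonconvex regularized quadratics were analyzed in [4]. Nesterov [13] gave an efficient solver for (1) when it is a sufficiently regularized model of a convex function. Cartis and Zhu [7] developed second-order solvers for the nonconvex case.

For general functions with Lipschitz derivatives of high order, Carmon, Duchi, Hinder and Sidford [6] proved a first-order lower bound of order $\varepsilon^{-8/5}$. Zhou [17] obtained the sharp order $\varepsilon^{-5/3}$ for deterministic methods, and Zhang et al. [16] treated randomized methods. Their hard functions are not polynomials, so these results give no lower bound for (1). Theorem 1 reaches the same exponent on the much smaller class $\mathcal C$.

Our proof uses several earlier ideas. The potential with derivative $t^2(t-1)$ comes from [6], and slowing each step of a chain by a quadratic block comes from [17]. The erasure scheme is inspired by Bennett's reversible computation [1]. The correction in Section 3.3 is a form of exact penalty [8, 10]. Random rotations [15] and planted Gaussian models [11, 14] are standard ways to hide directions.

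**Notation.** Matrices and tensors carry the operator norm. The *size* of a cubic polynomial is the largest norm of its first three derivatives at the origin. The first basis vector is $e$. The letter $C$ denotes constants that may change from line to line.

## 2 Convergence of the Accelerated Gradient Method

We use the following result of [5]. Fix bounds on the initial functional residual and on the Lipschitz constants of the first and third derivatives. Then a deterministic first-order method finds an $\varepsilon$-stationary point with $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ queries as $\varepsilon\to0$, in any dimension.

**Proposition 2.** *The same bound holds on $\mathcal C$, with an absolute constant.*

*Proof.* Write $f=f_3+\frac14\|x\|^4$ and let $R\ge1$. Take a smooth $\chi$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Take a smooth convex $\omega$ equal to $r^4/4$ on $[0,2R]$ and quadratic for $r\ge3R$. Set

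$$\tilde f(x)=\chi(\|x\|/R)f_3(x)+\omega(\|x\|).$$

For $R\le\|x\|\le2R$, the gradient of the first term has norm at most $C\|x\|^2$ with an absolute $C$. Hence, for a large absolute $R$, we have $\|\nabla\tilde f\|\ge1$ outside the ball of radius $R$. Inside this ball $\tilde f=f$. The function $\tilde f$ satisfies the assumptions of [5] with absolute constants, and its oracle can be computed from that of $f$. ∎

## 3 Embedding Polynomials into Regularized Cubics

### 3.1 Formulas

A *block product* is a bilinear map of one of two types:

$$B(u,v)=(\langle u_t,v_t\rangle)_t,\qquad B(a,v)=(a_tv_t)_t,$$

where $u_t,v_t$ are blocks of coordinates and $a_t$ are scalars. The partial adjoints of a block product are again block products.

We define *formulas* in $x\in\mathbb R^{d_0}$ recursively.

- The vector $x$ is a formula of degree one.
- If $g$ is a formula and $\|L\|\le1$, then $Lg$ is a formula of the same degree.
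- A block product of two formulas is a formula, and the degrees add.

All intermediate spaces are required to have dimension at most $d_0$.

**Theorem 3.** *For integers $Q\ge S\ge2$ there are $\theta,C>0$, depending only on $S$ and $Q$, with the following property. Let $g$ be a sum of at most $S$ scalar formulas of degree at most $S$. Then there is a cubic polynomial $P$ of size at most $C$, in a variable $z=(x,y)$ of dimension at most $(2d_0)^C$, such that the following holds for every cubic polynomial $h(x)$ of size at most one. Put*

$$F(z)=\|z\|^4+P(z)+\theta h(x),\qquad\Phi=g+h.$$

*If $\|\nabla F(z)\|\le\epsilon\le\theta$, then $\|x\|\le1$ and*

$$\langle\nabla\Phi(x),x\rangle\le C\epsilon,\tag{2}$$

$$\|\nabla\Phi(x)\|\le C(\epsilon+\|x\|^Q).\tag{3}$$

The auxiliary variables $y$ have two tasks. They compute $g$, and they cancel the regularizer to high order. In the rest of this section, constants depend only on $S$ and $Q$.

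### 3.2 Cancelling the Regularizer

Take a list of $J\le C$ product formulas of degree at most $S$, closed under taking product subformulas. The list is specified in Section 3.3.

Let $z_0=x$ have degree one. For each listed formula introduce a vector variable $z_a$ of the same degree. The formula is a block product $B$ of contractions $L',L''$ applied to two earlier formulas, with variables $z_{a'}$ and $z_{a''}$. We call $(a',a'')$ the parents of $a$ and put

$$B_a(u,v)=J^{-1/2}B(L'u,L''v).$$

The difference $\|u\|^2\|v\|^2-\|B(u,v)\|^2$ is a sum of squares of bilinear forms. This is immediate for the second type of block product, and it follows from Lagrange's identity for the first. The same is true of

$$\|u\|^2\|v\|^2-\|L'u\|^2\|L''v\|^2=(\|u\|^2-\|L'u\|^2)\|v\|^2+\|L'u\|^2(\|v\|^2-\|L''v\|^2).$$

Now process the ordered pairs $(i,j)$ of variables with $\deg i+\deg j\le Q$, in increasing order of this sum and including newly created variables. For each pair add one variable of degree $\deg i+\deg j$ with parents $(i,j)$. By the observations above, its bilinear map can be chosen so that

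$$\sum_{a:\,(a',a'')=(i,j)}\|B_a(u,v)\|^2=\|u\|^2\|v\|^2.\tag{4}$$

There are at most $C$ vector variables, of total dimension at most $(2d_0)^C$.

Write $y=(z_a)_{a\ne0}$, $\mathcal B(z)=(B_a(z_{a'},z_{a''}))_{a\neq0}$ and $c=y-\mathcal B(z)$. By (4), we have $\|\mathcal B(z)\|\le\|z\|^2$, $\|D\mathcal B(z)\|\le2\|z\|$, and

$$F_0(z):=\|z\|^4+\|y\|^2-2\langle y,\mathcal B(z)\rangle=\|c\|^2+\sum_{\deg i+\deg j>Q}\|z_i\|^2\|z_j\|^2.\tag{5}$$

Let $z_a(x)$ be the solution of $c=0$. Induction on the degree gives, for $\|z\|\le1$,

$$\|z_a(x)\|\le\|x\|^{\deg a},\qquad\|z_a-z_a(x)\|\le C\|c\|.\tag{6}$$

Let $\mathcal E=\sum_a(\deg a)\langle z_a,\nabla_{z_a}\rangle$ be the weighted Euler operator. Each term $\|c_a\|^2$, and each term of the last sum in (5), is weighted-homogeneous of degree at least four. Hence

$$\mathcal EF_0\ge4F_0.\tag{7}$$

**Lemma 4.** *For each $r_0>0$ there is $c_0>0$, depending only on $r_0$ and $Q$, such that $\|\nabla F_0(z)\|\ge c_0(1+\|z\|^2)$ whenever $\|z\|\ge r_0$.*

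*Proof.* Let $\zeta_k=(\sum_{\deg a=k}\|z_a\|^2)^{1/2}$. By (4), (5) and the triangle inequality,

$$F_0\ge\sum_{k=2}^Q\Big(\zeta_k-\Big[\sum_{i+j=k}\zeta_i^2\zeta_j^2\Big]^{1/2}\Big)^2+\sum_{i+j>Q}\zeta_i^2\zeta_j^2.$$

If the right-hand side vanishes, then each $\zeta_k$ is a positive constant times $\zeta_1^k$, and $\zeta_1\zeta_Q=0$. So it vanishes only at $\zeta=0$. Also $F_0\ge\|z\|^4-2\|z\|^3$. By compactness in $\mathbb R^Q$, the ratio $F_0/\|z\|^4$ is therefore bounded below by a positive constant for $\|z\|\ge r_0$. Finally, (7) gives $Q\|z\|\|\nabla F_0\|\ge4F_0$. ∎

### 3.3 Computing the Formulas

Each formula $g$ built from the list has a linear approximation $\hat g(z)$. We put $\hat x=x$, $\widehat{Lg}=L\hat g$, and $\hat g=J^{(\deg g-1)/2}z_a$ for a product with variable $z_a$. For a constant vector $\lambda$ we put $\hat\lambda=\lambda$. By (6), the deviation $D_g=g(x)-\hat g$ is $O(\|c\|)$ on the unit ball. We need an approximation with error of second order.

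Let $\lambda$ be a formula, or a constant vector of norm at most one, with values in the same space as $g$. Define

$$\Gamma(\lambda,x)=0,\qquad\Gamma(\lambda,Lg)=\Gamma(L^\top\lambda,g).$$

For $g=B(g',g'')$, define

$$\Gamma(\lambda,g)=\langle\hat\lambda,B(\hat g',\hat g'')-\hat g\rangle+\Gamma(\lambda',g')+\Gamma(\lambda'',g''),$$

where the formulas $\lambda',\lambda''$ are determined by

$$\langle\lambda',u\rangle=\langle\lambda,B(u,g'')\rangle,\qquad\langle\lambda'',u\rangle=\langle\lambda,B(g',u)\rangle.$$

The recursion preserves $\deg\lambda+\deg g$.

Write the polynomial in Theorem 3 as a sum $\sum_jg_j$ of scalar formulas. Our list consists of all product subformulas met in the recursions for $\Gamma(1,g_j)$. Set

$$p_j=\hat g_j+\Gamma(1,g_j),\qquad e_j=p_j-g_j(x).$$

Each $p_j$ is a cubic polynomial of size at most $C$, and it is weighted-homogeneous of degree $\deg g_j$.

For $g=B(g',g'')$ we have the identity

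$$D_g=\big[B(\hat g',\hat g'')-\hat g\big]+B(D_{g'},g''(x))+B(g'(x),D_{g''})-B(D_{g'},D_{g''}).$$

The term in brackets is a constant multiple of a block of $c$. By induction, $\Gamma(\lambda,g)-\langle\lambda(x),D_g\rangle$ is a sum of at most $C$ terms, each bilinear in two factors of order $\|c\|$. All factors and coefficients have bounded derivatives on the unit ball. Therefore, on this ball,

$$|e_j|\le C\|c\|^2,\qquad\|\nabla e_j\|\le C\|c\|.\tag{8}$$

*Proof of Theorem 3.* Define $P$ by $F=F_0+\theta(\sum_jp_j+h)$. We first choose a small $r_0\le1/8$ and then a small $\theta$. The gradient of $F-F_0$ has norm at most $C\theta(1+\|z\|^2)$. So, by Lemma 4, $\|\nabla F(z)\|\le\theta$ implies $\|z\|\le r_0$.

By (7), (8) and weighted homogeneity,

$$Q\epsilon\ge\mathcal EF\ge(4-C\theta)\|c\|^2+\theta\langle\nabla\Phi(x),x\rangle.$$

This proves (2).

Next write $F=\|c\|^2+\theta\Phi(x)+W$, where $W$ is the last sum in (5) plus $\theta\sum_je_j$. By (6), each pair in that sum satisfies $\|z_i\|\|z_j\|\le\|x\|^Q+C\|c\|$. Hence

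$$\|\nabla W\|\le C(r_0+\theta)\|c\|+C\|x\|^Q\le\tfrac12\|c\|+C\|x\|^Q.$$

Since $\|D\mathcal B\|\le1/4$, the gradient of $\|c\|^2$ has norm at least $\frac32\|c\|$ in $y$ and at most $\frac12\|c\|$ in $x$. The $y$-component of $\nabla F$ now gives $\|c\|\le\epsilon+C\|x\|^Q$. The $x$-component then gives (3). ∎

## 4 A Hard Polynomial with Small Stationary Points

### 4.1 Construction

Fix integers $m\ge3$ and $H\ge2$. From now on, constants depend only on $m$ and $H$. Let $\nu$ be a sufficiently large power of two, and put

$$n=\nu^{2m},\qquad\tau=\nu^{-4},\qquad\delta^2=\tau^Hn^{1-H}.$$

Then $1/\delta$ is also a power of two.

**The tree.** Take a complete ordered $n$-ary tree with levels $1,\dots,H$, the root being at level $H$. Its vertices are called *markers*. A marker $v$ at level $j$ has weight $E_v=(\tau/n)^{H-j}$.

Give each marker $v$ additional leaf children, called *links*, placed after its marker children. First come $\delta^{-2}$ *basic* links of weight $\delta^4$. Then come links of weights $2\delta^4,4\delta^4,\dots,\tau E_v$. Links have level zero.

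Since $\delta^2\le\tau E_v$, the children of $v$ have total weight at most $4\tau E_v$. By induction, its proper descendants have total weight at most $5\tau E_v$. In particular, all weights sum to at most two.

Number all nodes $t=1,2,\dots$ in post-order, and let $\pi(t)$ be the parent of $t$. Node $t$ has a variable $x_t\in\mathbb R^\ell$, where $\ell$ is arbitrary for now. Put

$$\alpha_t=\begin{cases}E_t^{1/4}&\text{for links},\\1&\text{for markers},\end{cases}\qquad X_t=\frac{x_t}{\alpha_t},\qquad\xi_t=\langle e,X_t\rangle,\qquad\rho_t=\|X_t\|^2.$$

Note that $E_t/\alpha_t\ge\delta^3$. We add a fixed node $0$ with $X_0=e$ and $E_0=\delta^4$.

**The gates.** For a marker $v$, let $\mathrm{Up}(v)$ consist of $v$ and its ancestors. Let $\mathrm{Left}(v)$ consist of all earlier siblings of the elements of $\mathrm{Up}(v)$. Together these sets contain at most $nH$ markers. Define

$$M_v=n\Big(\sum_{u\in\mathrm{Left}(v)}(1-\rho_u)^{2m}+\sum_{u\in\mathrm{Up}(v)}\rho_u^{2m}\Big),$$

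and set $M_{\pi(\mathrm{root})}=0$. The gate $M_v$ is small only when the work before $v$ is complete and neither $v$ nor an ancestor is complete. Otherwise it pushes the children of $v$ towards zero.

**The polynomial.** Let

$$\varphi(x)=\sum_{t\ge1}E_t\Big(\frac{\rho_t^2}4-\frac{\xi_t^3}3+\frac{M_{\pi(t)}\rho_t}2\Big)+\sum_{t\ge1}\Sigma_t.$$

Unless $t-1$ and $t$ are both basic links, we take

$$\Sigma_t=\tfrac1{32}\min\{E_{t-1},E_t\}\|X_t-X_{t-1}\|^2.$$

Between two consecutive basic links we insert a *delay line* of new variables $w_1,\dots,w_{1/\delta-1}\in\mathbb R^\ell$, and take

$$\Sigma_t=\frac12\sum_{j=1}^{1/\delta}\|w_j-w_{j-1}\|^2,\qquad w_0=\tfrac{\sqrt\delta}4x_{t-1},\quad w_{1/\delta}=\tfrac{\sqrt\delta}4x_t.$$

Minimizing over the new variables recovers the first expression for $\Sigma_t$.

The vector $x$ contains the node variables and the delay variables. They form a chain of $N$ blocks that ends at the root. There are $n^{H-1}=\tau^H\delta^{-2}$ markers at level one, and $\tau^H\ge\delta^{8/m}$. Hence

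$$\tfrac12\delta^{-5+8/m}\le N\le2\delta^{-5}.\tag{9}$$

**Lemma 5.** *Let $\varrho=(\|x_t\|^2)_t$, indexed by the nodes, and let $\varrho^{\circ j}$ be its entrywise power. Then*

$$\varphi=\varphi_3+\sum_{j=1}^{2m}\langle\varrho,C_j\varrho^{\circ j}\rangle,$$

*where $\varphi_3$ is a cubic polynomial of size at most $Cn^2$, and $\|C_j\|\le Cn^2$.*

*Proof.* Since $\alpha_t\ge E_t^{1/4}$ and $E_t\le1$, the sum of the cubic terms and the sum of the $\Sigma_t$ have size at most $C$. The terms $E_t\rho_t^2/4$ contribute a diagonal matrix of norm at most $1/4$ to $C_1$. The constant terms of the gates give a quadratic of size at most $Cn^2$.

The remaining gate terms contribute at most $nH$ entries to row $t$ of each $C_j$. Each has magnitude at most $CnE_t/\alpha_t^2\le CnE_t^{1/2}$. Their Frobenius norm is therefore at most $Cn^{3/2}$. ∎

### 4.2 Approximate Stationary Points

**Lemma 6.** *Suppose that $\|\nabla\varphi(x)+\kappa x\|\le\delta^3/n$ for some $\kappa\ge0$. Then:*

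*(a) $\|x\|\le C\sqrt n$.*

*(b) If $\kappa=0$, then $\xi_{\rm root}\ge1/2$.*

*Proof.* **Step 1: eliminating the delay lines.** Consider a line between $a=x_{t-1}$ and $a'=x_t$. Let $\omega$ be the part of $\nabla\varphi+\kappa x$ in its variables. Let $\Delta$ be the tridiagonal matrix with entries $(-1,2,-1)$, and put $G=(\Delta+\kappa I)^{-1}$. Then

$$w=G\big(\tfrac{\sqrt\delta}4(a,0,\dots,0,a')+\omega\big).$$

The entries of $G$ are nonnegative and nonincreasing in $\kappa$. At $\kappa=0$ we have $G_{1j}=1-j\delta$. Also $\|G\|\le\delta^{-2}$. Thus

$$\|w\|\le\tfrac14(\|a\|+\|a'\|)+\delta^{-2}\|\omega\|.\tag{10}$$

Up to an error of norm at most $\|\omega\|/4$, the gradient of $\Sigma_t$ in $a$ equals

$$\tfrac\delta{16}\big[(1-G_{11})a-G_{1,1/\delta-1}\,a'\big].$$

Here $1-G_{11}\ge\delta\ge G_{1,1/\delta-1}$, with equalities when $\kappa=0$. The gradient in $a'$ is symmetric.

Dividing the equation for $x_t$ by $E_t/\alpha_t$, we obtain

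$$(\rho_t+M_{\pi(t)}+r_t+k_t)X_t-\xi_t^2e+\sum_{i=t\pm1}\lambda_{ti}(X_t-\vartheta_{ti}X_i)=g_t,\qquad\sum_t\|g_t\|^2\le\frac4{n^2}.\tag{11}$$

Here $k_t\ge0$ and $\vartheta_{ti}\in[0,1]$, with $k_t=0$ and $\vartheta_{ti}=1$ when $\kappa=0$. The coupling is $\lambda_{ti}=\min\{E_t,E_i\}/(16E_t)\le1/16$, and the root has no successor term. The term $r_t$ comes from differentiating the gates. It is zero for links, and for a marker $u$ it equals

$$r_u=\frac1{E_u}\sum_tE_t\rho_t\frac{\partial M_{\pi(t)}}{\partial\rho_u}.$$

**Step 2: $\|X_t\|\le2$ for all $t$.** Otherwise, take a node of largest norm. It has $\rho_t>1$, so $r_t\ge0$. The inner product of (11) with $X_t/\|X_t\|$ gives $\|X_t\|^3-\|X_t\|^2\le2/n$, which is impossible.

**Step 3: $|r_t|\le C\nu^{-3}$ for all $t$.** Call a marker $v$ *open* if $M_v<4^{-m}n$. Two different markers $v<v'$ of the same level cannot both be open. Indeed, some $u$ lies in $\mathrm{Up}(v)\cap\mathrm{Left}(v')$, and $\max\{\rho_u,|1-\rho_u|\}\ge1/2$.

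We argue by induction on the level of $u$. Every node $t$ contributing to $r_u$ is a proper descendant of $u$ or of a later sibling of $u$. So it has a lower level, and $|r_t|\le1$. Equation (11) and Step 2 give $(1+M_{\pi(t)})\|X_t\|\le9$. Moreover,

$$\Big|\frac{\partial M_v}{\partial\rho_u}\Big|\le2m\,n^{1/(2m)}M_v^{1-1/(2m)}\le2m\nu(1+M_v).$$

Consequently,

$$|r_u|\le\frac{C\nu}{E_u}\sum_t\frac{E_t}{1+M_{\pi(t)}},$$

where the sum runs over the contributing nodes. Those with an open parent have total weight at most $5\tau E_u$, because each level has at most one open marker. The others have total weight at most $5n\tau E_u$ and denominators at least $4^{-m}n$. Hence $|r_u|\le C\nu\tau=C\nu^{-3}$.

**Step 4: proof of (a).** Call node $0$, the root, and the children of open markers *active*. The children of any one marker satisfy $\sum\alpha_t^2\le n+5$. So the active nodes contribute at most $Cn$ to $\|x\|^2$.

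An inactive node has $M_{\pi(t)}\ge4$. By (11) and Steps 2 and 3,

$$\|X_t\|\le\tfrac1{16}(\|X_{t-1}\|+\|X_{t+1}\|)+\|g_t\|.$$

The active nodes form at most $H(n+1)+2$ intervals in the ordering. So at most $Cn$ of them have an inactive neighbor. Let $Z^2$ be the sum of $\rho_t$ over the inactive nodes. The last inequality gives $Z\le Z/8+C\sqrt n$. Since $\alpha_t\le1$, the node variables have total norm at most $C\sqrt n$. The same holds for the delay variables by (10).

**Step 5: propagation.** Now let $\kappa=0$. Note that $\|g_t\|\le2\nu^{-6}$. Write $X_t=\xi_te+X_t^\perp$.

At a node where $a=\|X_t^\perp\|$ is largest, (11) gives $a^3\le C\nu^{-3}a+2\nu^{-6}$. If the smallest $\xi_t$ equals $-a<0$, then (11) gives $a^2\le C\nu^{-3}a+2\nu^{-6}$. Hence, for all $t$,

$$\|X_t^\perp\|^2\le C\nu^{-3},\qquad\xi_t\ge-C\nu^{-3}.$$

Call a node $t$ *free* if $M_{\pi(t)}\le\nu^{-3}$. For a free node, the component of (11) along $e$ reads

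$$\xi_t^2(1-\xi_t)+\sum_{i=t\pm1}\lambda_{ti}\xi_i=\mu_t\xi_t+O(\nu^{-6}),\qquad\mu_t=\sum_{i=t\pm1}\lambda_{ti}+O(\nu^{-3}).\tag{12}$$

We claim that

$$t\text{ is free and }\xi_{t-1}\ge\tfrac12\quad\Longrightarrow\quad\xi_t\ge\tfrac12.\tag{13}$$

Suppose that $\xi_t<1/2$. Then $\xi_t^2(1-\xi_t)\ge\xi_t^2/2$ and $\mu_t\xi_t\le(\mu_t^2+\xi_t^2)/2$. So (12) gives

$$\lambda_{t,t-1}\le\mu_t^2+C\nu^{-3}\lambda_{t,t+1}+C\nu^{-6}.$$

For a link, the left side is at least $1/32$ and the right side is at most $1/64+o(1)$. For a marker, $\lambda_{t,t+1}\le\lambda_{t,t-1}=\nu^{-4}/16$, and the right side is $O(\nu^{-6})$. Both cases are impossible for large $\nu$, which proves (13).

For a free marker, (12) also gives $|\xi_t^2(1-\xi_t)|\le C\nu^{-3}$. So there is a constant $C'$ such that every free marker is in one of two states:

- *on*, meaning $\xi_t\ge1/2$ and $|1-\rho_t|\le C'\nu^{-3}$;
- *off*, meaning $\rho_t\le C'\nu^{-3}$.

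If all markers in $\mathrm{Left}(v)$ are on and all markers in $\mathrm{Up}(v)$ are off, then

$$M_v\le Hn^2(C'\nu^{-3})^{2m}\le\nu^{-3},\tag{14}$$

so the children of $v$ are free.

**Step 6: proof of (b).** We show by induction on the level that a marker $v$ is on whenever all markers in $\mathrm{Left}(v)$ are on and all proper ancestors of $v$ are off.

Such a marker is free, by (14) or because it is the root. Suppose that it is off. By the induction hypothesis, its marker children are on, one after another. By (14), its links are free.

The node preceding its first link is a marker child of $v$, an element of $\mathrm{Left}(v)$, or node $0$. In each case that node has $\xi\ge1/2$. Applying (13) along the links and then at $v$ gives $\xi_v\ge1/2$, a contradiction. So $v$ is on.

For the root the assumptions are empty, so the root is on. ∎

## 5 Lower Bound for General First-Order Methods

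### 5.1 Trajectories of Randomized Methods

A polynomial has no flat regions, so an exact gradient at a random point can reveal a hidden direction. We prevent this by adding a small Gaussian tensor.

Let $U_1=I$, and let $U_2,\dots,U_N$ be independent Haar-distributed orthogonal $\ell\times\ell$ matrices. Put $u_i=U_ie$ and $O_i=U_{i+1}U_i^\top$. The matrices $O_i$ are independent and Haar-distributed, and $u_{i+1}=O_iu_i$. Let

$$Y_i=a_iu_i^{\otimes3}+\varsigma G_i,$$

where $|a_i|\le1$ and $\varsigma>0$ are fixed, and the $G_i$ are independent $\ell\times\ell\times\ell$ arrays of independent standard Gaussians.

Consider the following oracle. On input $x=(x_1,\dots,x_N)$, it returns, for all $i$, the vectors $O_ix_i$ and $O_i^\top x_{i+1}$ and the three contractions of $Y_i$ with $x_i$ in two slots.

**Lemma 7.** *Let $\ell\ge4N$. If a randomized method makes at most $N-2$ queries to this oracle and outputs $x$, then for every $t>0$,*

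$$\mathbb P\big(|\langle u_N,x_N\rangle|>t\|x_N\|\big)\le\frac{12N^8}{t^4\ell^2}+\frac{3N^{9/2}}{\varsigma\ell}.$$

*Proof.* We may assume that there are exactly $N-2$ queries, and we treat the output as query number $N-1$. Denote the queries by $x^{(k)}$.

Let $V_{ik}=\operatorname{span}\{x_i^{(j)}:j\le k\}$. Let $\Pi_{ik}$ be the orthogonal projection onto the span of the product tensors with at least two factors in $V_{ik}$. We give the method extra information. Before query $k$ it receives $u_k$ and all of $Y_k$. After query $k$ it receives $\Pi_{ik}Y_i$ for every $i>k$. These data determine the contractions returned by the oracle.

Given the rotations and the past, each newly revealed component of $Y_i$ is a projection of $a_iu_i^{\otimes3}$ plus fresh Gaussian noise. In the *simulated experiment*, we omit this mean from the components revealed after a query. The remaining component of $Y_k$, revealed before query $k$, keeps its mean. In the simulated experiment the method can generate all tensor data itself, from the vectors $u_k$ it has received and independent randomness.

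Define

$$W_k=\operatorname{span}\{U_{k+1}U_i^\top x_i^{(j)}:j\le k<i\},\qquad\beta_k=\|P_{W_k}u_{k+1}\|,\qquad\beta_0=0,$$

where $P_W$ is the orthogonal projection onto $W$. For $i>k$ we have $\|P_{V_{ik}}u_i\|\le\beta_k$.

We first bound $\beta_k$ in the simulated experiment. Condition on the independent randomness, on all $O_i$ with $i\ne k$, and on the answers to the first $k-1$ queries. This fixes $u_k$ and $W_k$. It also fixes $O_k$ on the subspace

$$V=\operatorname{span}\{x_k^{(j)},\,O_k^\top x_{k+1}^{(j)}:j<k\}\subseteq W_{k-1}.$$

By invariance of Haar measure, $O_k$ is conditionally a uniform isometry from $V^\perp$ onto $(O_kV)^\perp$. Thus $u_{k+1}=O_kP_Vu_k+\zeta$, where $\zeta$ is uniform on a sphere of radius at most one in a subspace of dimension at least $\ell/2$.

Since $\dim W_k\le N^2$, we have $\mathbb E\|P_{W_k}\zeta\|^4\le12N^4/\ell^2$. Also $\beta_k\le\beta_{k-1}+\|P_{W_k}\zeta\|$. Minkowski's inequality gives

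$$\mathbb E\beta_k^4\le12N^8/\ell^2.\tag{15}$$

By Markov's inequality for $\beta_{N-1}$, the event in the lemma has simulated probability at most $12N^8/(t^4\ell^2)$.

It remains to compare the joint laws of the rotations and the transcript in the two experiments. For each $i$, the omitted means are mutually orthogonal and sum to $a_i\Pi_{i,i-1}u_i^{\otimes3}$. This tensor has squared norm at most $3\beta_{i-1}^4$. By the chain rule for relative entropy and (15),

$$\mathrm{KL}(\text{simulated}\,\|\,\text{true})\le\frac3{2\varsigma^2}\sum_{i=2}^N\mathbb E\beta_{i-1}^4\le\frac{18N^9}{\varsigma^2\ell^2}.$$

Pinsker's inequality gives the second term of the bound. ∎

### 5.2 Proof of Theorem 1

**The instance.** Put

$$D=4m+5,\qquad\sigma=n^{-D-1}\delta^3,\qquad q=D+2+3H,\qquad\ell=\lceil N^{10}/\sigma^2\rceil,\qquad\varsigma=\sigma/\sqrt\ell.$$

Since $\delta\ge n^{-H}$, we have $\sigma\ge n^{1-q}$. Index the blocks in chain order, let $U=\operatorname{diag}(U_1,\dots,U_N)$, and define

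$$\psi(x)=n^{-D}\varphi(nU^\top x),\qquad\Phi(x)=\psi(x)+\varsigma\sum_iG_i[x_i]^3+\|x\|^{2q}.$$

A standard net argument gives $\max_i\|G_i\|\le C\sqrt\ell$ with probability at least $1-Ne^{-\ell}$. We work on this event. The Gaussian term then has size at most $C\sigma$.

The degree of $\varphi$ is $4m+2$. So, by Lemma 5, the cubic part of $\psi$ has size at most $C/n$, and its rescaled matrices $C_j$ have norm at most $C/n$.

Write $\Phi=g+h$, where $h$ contains the terms of degree at most three. For large $\nu$, the size of $h$ is at most one, and $g$ is a sum of $2m+1$ scalar formulas of degree at most $2q$. Since $g$ depends only on the norms of the blocks, it does not depend on the rotations or on the noise.

Apply Theorem 3 with $S=2q$ and $Q=2q^2$ to obtain $F$. The polynomial $P$ is deterministic. The only random terms of $F$ are fixed multiples of $\langle x_{i+1},O_ix_i\rangle$ and of $Y_i[x_i]^3$, for suitable $|a_i|\le1$. So a first-order query to $F$ can be answered with one query to the oracle of Lemma 7.

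**Its stationary points.** Suppose that $\|\nabla F(z)\|\le\sigma$. Then $\|x\|\le1$, and (2) gives $\|x\|^{2q}\le C/n$. Hence $\|x\|^Q\le Cn^{-q}\le C\sigma$, and (3) yields

$$\|\nabla\psi(x)+\kappa x\|\le C\sigma,\qquad\kappa=2q\|x\|^{2q-2}\ge0.$$

At the point $x'=nU^\top x$, this becomes

$$\|\nabla\varphi(x')+\kappa n^{D-2}x'\|\le C\delta^3/n^2\le\delta^3/n.$$

Lemma 6(a) gives $\|x\|\le C/\sqrt n$. Consequently $\|\kappa x\|\le Cn^{1/2-q}\le C\sigma$, and so $\|\nabla\varphi(x')\|\le\delta^3/n$ as well. Lemma 6(b) now gives

$$\langle u_N,x_N\rangle\ge\frac1{2n}>\frac{\|x_N\|}{4n}.$$

By Lemma 7 with $t=1/(4n)$, a method with at most $N-2$ queries achieves this with probability tending to zero as $\nu\to\infty$, uniformly over methods. By averaging, for each such method there is a realization with $\max_i\|G_i\|\le C\sqrt\ell$ on which its output satisfies $\|\nabla F\|>\sigma$ with probability at least $1/2$.

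**Scaling.** The cubic part of $F$ has size at most $C$. So for a sufficiently large constant $R$, the function

$$f(z)=\frac{F(Rz)-F(0)}{4R^4}$$

belongs to $\mathcal C$. Finding a point with $\|\nabla f\|\le\sigma/(4R^3)$ therefore requires more than $N-2$ queries.

Since $n\le\delta^{-2/(H-1)}$, we have $\sigma\ge\delta^{3+(8m+12)/(H-1)}$. By (9),

$$N\ge\tfrac12\sigma^{-\gamma},\qquad\gamma=\frac{5-8/m}{3+(8m+12)/(H-1)}.$$

Choose $m$, and then $H$, so large that $\gamma\ge5/3-\eta/2$. Given a small $\varepsilon$, take the largest power of two $\nu$ for which $\sigma\ge4R^3\varepsilon$. Then $\sigma\le C\varepsilon$, and hence $N-2\ge\varepsilon^{-5/3+\eta}$ for small $\varepsilon$. The dimension is at most $(2N\ell)^C\le\varepsilon^{-C}$, with a larger constant. ∎

## 6 Discussion

The optimal dimension-free first-order exponent for problem (1) is $5/3$, the same as for general functions with Lipschitz first and third derivatives.

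The bound also applies to the relative stopping rule $\|\nabla f(x)\|\le\varepsilon\|x\|^3$ used in tensor methods [3], as $\varepsilon\to0$. On $\mathcal C$, for $\varepsilon\le1/2$, this rule forces $\|x\|\le3$ and hence $\|\nabla f(x)\|\le27\varepsilon$. Our result does not restrict the cost of a step computed to a fixed relative tolerance.

We do not know whether the factor $\varepsilon^\eta$ can be removed, or whether the degree of the dimension bound can be made independent of $\eta$. The embedding uses the fourth power of the norm through identity (4), so other powers would need an additional argument. Finally, our instances are hard only for vector queries, since one full Hessian reveals all the rotations.

## References

[1] C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.*, 1989.

[2] D. Berg Thomsen, N. Doikov. Complexity of minimizing regularized convex quadratic functions. arXiv:2404.17543.

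[3] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.*, 2017.

[4] Y. Carmon, J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. *NeurIPS*, 2018.

[5] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.

[6] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Math. Program.*, 2021.

[7] C. Cartis, W. Zhu. Second-order methods for quartically-regularised cubic polynomials, with applications to high-order tensor methods. Preprint, 2023.

[8] G. Di Pillo, L. Grippo. A new class of augmented Lagrangians in nonlinear programming. *SIAM J. Control Optim.*, 1979.

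[9] N. Doikov. Lower complexity bounds for minimizing regularized functions. *Optim. Lett.*, 2025.

[10] R. Fletcher. A class of methods for nonlinear programming with termination and convergence properties. In *Integer and Nonlinear Programming*, 1970.

[11] A. Montanari, E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.

[12] A. Nemirovski. *Information-Based Complexity of Convex Programming*. Lecture notes, 1995.

[13] Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Math. Program.*, 2021.

[14] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

[15] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[16] H. Zhang, W. Wu, F. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, Z. Lin. Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074.

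[17] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.
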